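\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]

\newcommand{\w}{\bm{w}}
\newcommand{\wbar}{\overline{\bm{w}}}
\newcommand{\norm}[1]{\Vert#1\Vert}

\title{Robustness of Subset Averaging from One Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Federated Learning, a server has to combine $K$ model updates, of which $M<K/2$ may be corrupted. One option is to average the $K-M$ updates with the smallest variance. Karakulev, Zafar, Toor and Singh proved that this rule is $(M,\kappa)$-robust with $\kappa=4+4M/(K-2M)$. We derive their theorem, with the same constant and hypotheses, from a single triangle inequality between two matrices of residuals. The proof needs no lemma and no estimate for individual clients. Keeping the $M$ matrix rows that it discards lowers the constant to $4M/(K-2M)$, which is exact for this rule.
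\end{abstract}

\section{Introduction}
\label{section:introduction}

A federated server sees the updates of its clients but does not know which of them are honest. Since one corrupted update can move the sample mean arbitrarily far, the mean is replaced by a robust aggregation rule. A standard measure of such a rule is $(M,\kappa)$-robustness \citep{allouah2023fixing}: the squared distance from the output to the honest mean must be at most $\kappa$ times the variance of the honest updates.

\citet{karakulev2025} build a Bayesian aggregation method by relaxing the rule that averages a subset of smallest variance, known in statistics as the \emph{least trimmed squares} estimator of location \citep{rousseeuw1984}. Their main theoretical result is the robustness of this subset rule. Its proof adapts the analysis of \emph{Krum} by \citet{allouah2023fixing}, in which a quadratic inequality is written for each client and then summed. \citet{bareilles2026} use a weighted form of the same technique for Krum and \emph{MultiKrum}. The result can also be deduced from inequalities that relate means, variances and total variation distance \citep{zhu2020,nishiyama2022}.

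We give a shorter proof by treating the residuals of a subset as one matrix, whose squared norm is the quantity that the rule minimizes. Two familiar ideas lie behind it. Pairing the common points of two samples is the coupling used in identifiability proofs for robust estimation \citep{kothari2017}. Comparing a minimizer with the truth by the triangle inequality is the usual argument for minimum-distance estimation and decoding.

\section{Method}
\label{section:method}

This section states the theorem, describes the idea of the proof, and records a refinement.

\textbf{Robust aggregation}.
Fix integers $K$ and $M$ with $0\le M<K/2$, and vectors $\w_1,\dots,\w_K\in\mathbb{R}^d$. For a nonempty index set $T$, write $\wbar_T=\sum_{k\in T}\w_k/|T|$. The rule returns $\wbar_S$, where $S$ is any solution of
\begin{equation}
    \min_{\substack{T\subseteq\{1,\dots,K\}\\ |T|=K-M}}\ \sum_{k\in T}\norm{\w_k-\wbar_T}^2 .
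    \label{eq:rule}
\end{equation}
Norms are Euclidean. For a matrix this means the Frobenius norm, whose square is the sum of the squared norms of the rows.

\begin{proposition}[\citealp{karakulev2025}]
\label{prop:main}
If $S$ solves \eqref{eq:rule}, then every $B\subseteq\{1,\dots,K\}$ with $|B|=K-M$ satisfies
\begin{equation}
    \norm{\wbar_S-\wbar_B}^2\le\frac{\kappa}{K-M}\sum_{k\in B}\norm{\w_k-\wbar_B}^2
    \label{eq:robust}
\end{equation}
with $\kappa=4\left(1+\dfrac{M}{K-2M}\right)=\dfrac{4(K-M)}{K-2M}$.
\end{proposition}

\textbf{Residual matrices}.
A client in $S\cap B$ has two residuals, one about each mean. Whatever the client submitted, they differ by exactly $\wbar_S-\wbar_B$. The difference of the two residual matrices therefore contains at least $K-2M$ copies of the aggregation error, while the choice of $S$ bounds its norm. The complete proof is in \cref{section:analysis}.

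\textbf{Exact constant}.
The other $M$ rows of the same difference account for all of the slack in the constant.

\begin{proposition}
\label{prop:sharp}
Under the same hypotheses, \eqref{eq:robust} holds with $\kappa=4M/(K-2M)$. For every $d\ge1$ and $1\le M<K/2$, no smaller constant is valid for all inputs, however ties in \eqref{eq:rule} are broken.
\end{proposition}

This supplement is also proved in \cref{section:analysis}. It is not used for \cref{prop:main}. For reference, no aggregation rule at all has a constant below $M/(K-2M)$ \citep{allouah2023fixing}.

\section{Results}
\label{section:results}

\subsection{Comparison with Earlier Proofs}

We know of three earlier routes to \cref{prop:main}.
\begin{itemize}
    \item \textbf{Client-by-client estimates} \citep{karakulev2025}. Jensen's inequality bounds the squared error by the two squared residuals of each client. The objective is restricted from $S$ to $S\cap B$, and the client bounds are summed and rearranged. The overlap is then counted, a second sum is enlarged from $S\cap B$ to $B$, and minimality is applied.

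    \item \textbf{Resilience} \citep[Lemma~2.2]{zhu2020}. Two distributions at total variation distance at most $\varepsilon<1$, with covariances $\Sigma$ and $\Sigma'$, have means within
    $\sqrt{\varepsilon/(1-\varepsilon)}\,\bigl(\norm{\Sigma}_{\mathrm{op}}^{1/2}+\norm{\Sigma'}_{\mathrm{op}}^{1/2}\bigr)$
    of each other. The proof introduces a third distribution and applies a lemma on conditional means twice.

    \item \textbf{Midpoint centering} \citep[Proposition~1]{nishiyama2022}. In the same setting, the squared distance between the means is at most $2\varepsilon(\operatorname{tr}\Sigma+\operatorname{tr}\Sigma')/(1-\varepsilon)$. The proof moves the origin to the midpoint of the means, applies Cauchy--Schwarz to the difference of the densities, and expands the second moments. This leaves the distance on both sides of an inequality, which must then be solved.
\end{itemize}
For the last two routes, one takes the empirical distributions on $S$ and $B$, checks that $\varepsilon=M/(K-M)$ is admissible, and applies minimality.

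The proof given here counts the overlap and then consists of the single line \eqref{eq:key}. Compared with the first route, it has no family of client inequalities to sum and rearrange, and it discards terms once instead of twice. Compared with the other two, it needs no auxiliary distribution and no variance decomposition. It does not even use the fact that the centers are means.

\subsection{Limitations}

The original proof is already short and elementary, and ours rests on the same two facts about $S$: its overlap with $B$ and its minimality. The simplification is in how they are combined.

We do not claim the upper bound in \cref{prop:sharp} as a new inequality, since the second and third routes also yield it. The three-cluster example showing that it is exact has precedents as well. \citet{nishiyama2022} uses three-point extremal distributions, and \citet{bareilles2026} use essentially the same configuration against MultiKrum.

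Like the original theorem, both propositions concern the exact problem \eqref{eq:rule} and give no guarantee for its Bayesian relaxation.

\section{Conclusion}

The robustness theorem of \citet{karakulev2025} follows from one triangle inequality for residual matrices. The first $K-2M$ rows of their difference give the original constant, and all $K-M$ rows give the exact one.

\begin{thebibliography}{9}

\bibitem[Allouah et~al.(2023)]{allouah2023fixing}
Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan.
Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity.
In \emph{AISTATS}, 2023. arXiv:2302.01772.

\bibitem[Bareilles et~al.(2026)]{bareilles2026}
G.~Bareilles, W.~Bouaziz, J.~Fageot, and E.-M. El-Mhamdi.
Byzantine machine learning: MultiKrum and an optimal notion of robustness.
arXiv:2602.03899, 2026.

\bibitem[Karakulev et~al.(2025)]{karakulev2025}
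A.~Karakulev, U.~Zafar, S.~Toor, and P.~Singh.
Bayesian robust aggregation for federated learning.
arXiv:2505.02490, 2025.

\bibitem[Kothari and Steurer(2017)]{kothari2017}
P.~K. Kothari and D.~Steurer.
Outlier-robust moment-estimation via sum-of-squares.
arXiv:1711.11581, 2017.

\bibitem[Nishiyama(2022)]{nishiyama2022}
T.~Nishiyama.
Lower bounds for the total variation distance given means and variances of distributions.
arXiv:2212.05820, 2022.

\bibitem[Rousseeuw(1984)]{rousseeuw1984}
P.~J. Rousseeuw.
Least median of squares regression.
\emph{Journal of the American Statistical Association}, 79:871--880, 1984.

\bibitem[Zhu et~al.(2020)]{zhu2020}
B.~Zhu, J.~Jiao, and J.~Steinhardt.
Robust estimation via generalized quasi-gradients.
arXiv:2005.14073, 2020.

\end{thebibliography}

\appendix
\section{Formal Analysis}
\label{section:analysis}

\begin{proof}[Proof of \cref{prop:main}]
For $T\in\{S,B\}$, let $R_T$ be the $(K-M)\times d$ matrix with rows $\w_k-\wbar_T$, $k\in T$, listing $S\cap B$ first and in the same order in both. Since $S$ omits at most $M$ members of $B$, we have $|S\cap B|\ge K-2M$, so the first $K-2M$ rows of $R_B-R_S$ all equal $\wbar_S-\wbar_B$. Minimality of $S$ gives $\norm{R_S}\le\norm{R_B}$. Hence, by the triangle inequality,
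\begin{equation}
    \sqrt{K-2M}\;\norm{\wbar_S-\wbar_B}\;\le\;\norm{R_B-R_S}\;\le\;2\norm{R_B}.
    \label{eq:key}
\end{equation}
Squaring and dividing by $K-2M$ gives \eqref{eq:robust}.
\end{proof}

The rest of this appendix concerns only the exact constant.

\begin{proof}[Proof of \cref{prop:sharp}]
If $M=0$, then $S=B$ and the bound is trivial. Let $M\ge1$ and put $\bm{\delta}=\wbar_S-\wbar_B$. Residuals about a mean sum to zero, so the last $M$ rows of $R_B-R_S$ sum to $-(K-2M)\bm{\delta}$. By Cauchy--Schwarz, their squared norms add up to at least $(K-2M)^2\norm{\bm{\delta}}^2/M$. Adding the first $K-2M$ rows and using the second inequality in \eqref{eq:key}, we get
\begin{equation}
    \frac{(K-2M)(K-M)}{M}\,\norm{\bm{\delta}}^2\le\norm{R_B-R_S}^2\le4\norm{R_B}^2 .
\end{equation}
This is \eqref{eq:robust} with $\kappa=4M/(K-2M)$.

For the lower bound, place $M$ updates at $-1$, $K-2M$ at $0$, and $M$ at $+1$ on a coordinate axis. Suppose that a set of size $K-M$ omits $i$ of the negative and $j$ of the positive updates. Then $|i-j|\le i+j\le M$, and its objective in \eqref{eq:rule} is
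\begin{equation}
    2M-(i+j)-\frac{(i-j)^2}{K-M}\;\ge\;M-\frac{M^2}{K-M}=\frac{M(K-2M)}{K-M}.
\end{equation}
Equality holds exactly when $(i,j)$ is $(M,0)$ or $(0,M)$. There are thus two minimizers, with means $\pm M/(K-M)$. Whichever is selected as $S$, let $B$ be the other. Then \eqref{eq:robust} reads
\begin{equation}
    \frac{4M^2}{(K-M)^2}\le\kappa\,\frac{M(K-2M)}{(K-M)^2},
\end{equation}
which forces $\kappa\ge4M/(K-2M)$.
\end{proof}

\end{document}
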